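# ON THE ACCURACY OF LEAST SQUARES SERIES ESTIMATORS UNDER ARBITRARY DESIGN DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integrated squared error of the least squares series estimator, without truncation or penalty, when the observation points have an unknown density on $[0,1]^d$ that may vanish. We construct a complete orthonormal system of trigonometric polynomials for which this error tends to zero in probability whenever the order satisfies $N\to\infty$ and $N/n\to0$. This holds for every density, every regression function square integrable with respect to it, and independent centred errors with a common distribution of finite variance. We then determine how accurate such estimators can be, for deterministic orders and Gaussian errors. Consider all analytic systems that approximate the periodic Sobolev ball of smoothness $\alpha d$ at the rate $N^{-\alpha}$. The best exponent of convergence in probability that holds uniformly over the ball of smoothness $\beta d\le\alpha d$, and over densities below any given bound, is $\min\{2\beta/(2\beta+1),\,\beta/\alpha\}$. In this setting one analytic system can attain the minimax rate for two levels of smoothness if and only if they differ by at most $d/2$.

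*Mathematics Subject Classification*: Primary 62G08; Secondary 62G20, 41A17, 42C05.

*Key words and phrases*: least squares method, orthogonal series, random design, Remez inequality, lacunary series.

**1. Introduction.** Suppose that we observe $y_i=f(x_i)+\eta_i$, $i=1,\dots,n$. The points $x_i$ are independent and have density $\varrho$ on $I=[0,1]^d$. The errors $\eta_i$ are independent of the points and of each other, and have a common distribution with mean zero and variance $\sigma^2\in(0,\infty)$. We write $\|\cdot\|_2$ and $\|\cdot\|_\varrho$ for the norms of $L^2(I)$ and $L^2(\varrho)$, $\|v\|_n^2=n^{-1}\sum_i v(x_i)^2$, and $|E|$ for the Lebesgue measure of $E$.

Call a complete orthonormal system $e_1,e_2,\dots$ in $L^2(I)$ *admissible* if its elements are continuous on $I$ and analytic in the interior. Put $V_N=\operatorname{span}\{e_1,\dots,e_N\}$ and

$$\widehat f_N=\sum_{k=1}^N\widehat c_ke_k=\arg\min_{v\in V_N}\sum_{i=1}^n(y_i-v(x_i))^2,\qquad L_N=\|\widehat f_N-f\|_\varrho^2 .$$

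For $N\le n$ the minimizer is almost surely unique, because $\det(e_k(x_i))_{i,k\le N}$ is analytic and not identically zero.

This is the setting of Popiński [16], who considered $d=1$. He proved uniqueness for every density. He also proved that $\|\widehat f_N-f\|_n\to0$ in probability for every admissible system and every bounded density, provided $N\to\infty$ and $N/n\to0$. His theorem requires no lower bound on $\varrho$, but it concerns only the points already observed. We ask whether any admissible system gives the same guarantee for $L_N$, the error at a new point, and how accurate such a system can be.

The known bounds for $L_N$ depend on the design through the Gram matrix or the Christoffel function [2], [5], [13]. For the classical systems these are usually controlled by assuming that $\varrho$ is bounded away from zero. Guarantees free of such assumptions are obtained by changing the estimator, by truncation [8] or by a penalty [11]. The regressogram is also universally consistent [8], but it needs a convention for empty cells and cannot use more than one derivative of $f$.

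Let $\psi_1,\psi_2,\dots$ be the real trigonometric orthonormal basis of $L^2(I)$, ordered by the length of the frequency vector. Then $|\psi_k|\le\sqrt2$, and the frequency of $\psi_k$ has length at most $k$. For $f=\sum\theta_k\psi_k$ put

$$|f|_\beta^2=\sum_k k^{2\beta}\theta_k^2,\qquad W_\beta=\{f:|f|_\beta\le1\}.$$

Thus $W_\beta$ is a periodic Sobolev ball of smoothness $\beta d$, and the minimax rate on it is $n^{-2\beta/(2\beta+1)}$ (cf. [17]). A system has *approximation order* $\alpha$ if $\inf_{v\in V_N}\|f-v\|_2\le CN^{-\alpha}$ for all $N$ and all $f\in W_\alpha$. The trigonometric and Legendre systems have every approximation order.

Let $\mathcal D_M$ be the set of densities bounded by $M$. An estimator *attains the rate* $r_n$ *on* $W_\beta$ if, for every $M$, its integrated error is $O_P(r_n)$ uniformly in $\varrho\in\mathcal D_M$ and $f\in W_\beta$.

In Section 2 we construct, for each $\alpha>0$, an admissible system of approximation order $\alpha$ whose Remez constants grow only polynomially. In Section 3 we show that for $\alpha<1/2$ it gives $L_N\to0$ under Popiński's conditions on $N$, for all densities, bounded or not. We also treat the Mallows–Akaike criterion there. Section 4 contains lower bounds, under Gaussian errors, for all admissible systems. Our main result, Theorem 4.2, states that with deterministic orders the best exponent on $W_\beta$, $\beta\le\alpha$, among systems of approximation order $\alpha$ is

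$$\gamma=\min\Big\{\frac{2\beta}{2\beta+1},\ \frac\beta\alpha\Big\}.\tag{1}$$

Several ingredients are borrowed. The construction uses the fact that noise in the regressors acts like a penalty [4], with lacunary cosines [19] in place of noise. Lemma 3.1 follows the small-ball method [9], and Lemma 3.2 is a leave-one-out argument as in [7], [11]. The exponent $\beta/\alpha$ also appears in upper bounds for kernel ridge regression [6]. A conflict between accuracy and stability is known for approximation from equispaced samples [15].

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $N$.

**2. An orthonormal system with polynomial Remez constants.** Fix $\alpha>0$. Write each integer $m\ge1$ as $m=2^j+k-1$ with $1\le k\le2^j$. We call $j$ the *level* of $m$ and put $k(m)=k$. Let $u$ be the first coordinate of $x\in I$, and define

$$g_m=\psi_{k(m)}+\varepsilon_m\xi_m,\qquad \varepsilon_m=(k/2^j)^\alpha,\qquad \xi_m(x)=\cos(2\pi\nu_mu),\qquad \nu_m=2^{m^3}.\tag{2}$$

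The frequency $\nu_m$ in the variable $u$ occurs in $g_m$ and in no $g_{m'}$ with $m'<m$. Hence the $g_m$ are linearly independent. Let $\mathcal E_\alpha=(e_k)$ be their Gram–Schmidt orthonormalization in $L^2(I)$. In Sections 2 and 3, $V_N=\operatorname{span}\{g_1,\dots,g_N\}$ unless stated otherwise.

LEMMA 2.1. *The union of the spaces $V_N$ is dense in $L^2(\varrho)$ for every density $\varrho$, and*

$$\inf_{v\in V_N}\|f-v\|_2\le2(4/N)^\beta|f|_\beta\qquad(0<\beta\le\alpha).$$

*In particular, $\mathcal E_\alpha$ is admissible and has approximation order $\alpha$.*

Proof. For fixed $k$, $g_{2^j+k-1}\to\psi_k$ uniformly as $j\to\infty$. This proves density.

Let $j$ be the largest integer with $2^{j+1}-1\le N$, so that $2^j>N/4$. Take $v=\sum_{k\le2^j}\theta_kg_{2^j+k-1}$. Then $f-v$ is the difference of $\sum_{k>2^j}\theta_k\psi_k$ and $\sum_{k\le2^j}\theta_k(k/2^j)^\alpha\xi_{2^j+k-1}$. Each has norm at most $2^{-j\beta}|f|_\beta$. ∎

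LEMMA 2.2. *Let $\zeta_1,\dots,\zeta_r$ be independent and uniform on $[0,1]$, and let $b\in\mathbb R^r$ have Euclidean norm $|b|>0$. Then, with an absolute constant $C$,*

$$\sup_yP\Big(\Big|\sum b_m\cos2\pi\zeta_m-y\Big|\le t\Big)\le C(t/|b|)^{1/2}\qquad(t>0).$$

Proof. The characteristic function of $\cos2\pi\zeta_m$ is the Bessel function $J_0$, which satisfies $|J_0(z)|\le(1+cz^2)^{-1/4}$. The characteristic function $\phi$ of the sum therefore satisfies $|\phi(z)|\le(1+c|b|^2z^2)^{-1/4}$. By Esseen's inequality [14, Ch. III], the left-hand side is at most $Ct\int_{-1/t}^{1/t}|\phi(z)|\,dz$. ∎

For $v=\sum_{m\le N}a_mg_m$ put $b_m=\varepsilon_ma_m$, with $a_m=0$ for $m>N$. Let $B_j$ be the Euclidean norm of the $b_m$ of level $j$, and set

$$H=\sum_j2^{j\alpha}B_j,\qquad T_l=\Big(\sum_{m>l}b_m^2\Big)^{1/2},\qquad \varphi=\sum_ma_m\psi_{k(m)}.$$

Thus $v=\varphi+\sum b_m\xi_m$. The part of $\varphi$ coming from level $j$ has $|\cdot|_\alpha$-norm $2^{j\alpha}B_j$. Hence $|\varphi|_\alpha\le H$, and clearly $T_0\le H$.

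LEMMA 2.3. *If $|v|\le q$ on a set of measure at least $\delta>0$, then*

$$T_l\le C_\delta\big(q+2^{-l^2}H\big)\qquad(l=0,1,\dots),$$

*where $C_\delta$ depends only on $\delta$ and $\alpha$.*

Proof. We may assume $T_l>0$. Regard $x$ as uniformly distributed on $I$, and put $u_m=\lfloor\nu_mu\rfloor/\nu_m$ and $\tau_m=\nu_m/\nu_{m+1}\le2^{-3m^2}$.

The variables $Y_m=\nu_m(u_{m+1}-u_m)$, $m>l$, depend on disjoint blocks of binary digits of $u$. They are therefore independent, and independent of the $\sigma$-field $\mathcal F$ generated by $u_{l+1}$ and the other coordinates of $x$. Add to each $Y_m$ an auxiliary independent variable, uniform on $[0,\tau_m]$. This gives independent variables $\zeta_m$, uniform on $[0,1]$, with $|\xi_m-\cos2\pi\zeta_m|\le2\pi\tau_m$.

Let $y=\varphi+\sum_{m\le l}b_m\xi_m$ and $\bar y=E(y\mid\mathcal F)$. The norm $\|y-\bar y\|_2$ is at most the largest $L^2$ norm of an increment of $y$ in $u$ with step at most $1/\nu_{l+1}$. By Parseval's identity,

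$$\|y-\bar y\|_2\le C\nu_{l+1}^{-\min(\alpha,1)}|\varphi|_\alpha+C\tau_lT_0\le C2^{-l^2}H,$$

the second term being absent for $l=0$. Consequently,

$$v=\bar y+\sum_{m>l}b_m\cos2\pi\zeta_m+w,\qquad (Ew^2)^{1/2}\le C2^{-l^2}H,$$

and the sum is independent of $\bar y$.

Put $\lambda=C(2/\delta)^{1/2}2^{-l^2}H$, so that $P(|w|>\lambda)\le\delta/2$. Lemma 2.2 then gives $\delta/2\le C((q+\lambda)/T_l)^{1/2}$, which is the assertion. ∎

We shall use Nazarov's form of Turán's lemma [12]. If $p$ is a linear combination of at most $r$ functions $e^{2\pi i\nu u}$, $\nu\in\mathbb Z$, and $E\subset[0,1]$ has positive measure, then

$$\sup_{[0,1]}|p|\le(C/|E|)^{r-1}\sup_E|p|\tag{3}$$

with an absolute constant $C$.

Put $R_N=N^{\max(\alpha,1/2)}$ for $\alpha\ne1/2$, and $R_N=(N\log2N)^{1/2}$ for $\alpha=1/2$.

THEOREM 2.1. *For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$ and $\alpha$, such that*

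$$\|v\|_\infty\le C_\delta R_N\sup_E|v|$$

*for all $N$, all $v\in V_N$ and all measurable $E\subset I$ with $|E|\ge\delta$.*

Proof. Let $q=\sup_E|v|$. Lemma 2.3 gives

$$B_j\le C_\delta\big(q+2^{-(2^j-1)^2}H\big).\tag{4}$$

We first show that $H\le C_\delta N^\alpha q$. Take $l=2^{j_0}-1$, with $j_0\ge1$ to be chosen. Split $v=v'+v''$ and $H=H'+H''$ into the contributions of the levels $j<j_0$ and $j\ge j_0$. By (4),

$$H''\le C_\delta\big(N^\alpha q+2^{-l^2/2}H\big),\tag{5}$$

with a constant independent of $l$.

Since $\|v''\|_2\le2H''$, we have $|v'|\le q+C_\delta H''$ on a set of measure at least $\delta/2$. Some line parallel to the $u$-axis meets this set in linear measure at least $\delta/2$. On that line $v'$ has at most $4l$ frequencies. By (3), its maximum modulus $W$ there satisfies

$$W\le(C/\delta)^{4l}(q+C_\delta H'').$$

For $m\le l$, the Fourier coefficient of this restriction at the frequency $\nu_m$ has modulus at most $W$. It differs from $b_m/2$ by at most $\sum_{m<m'\le l}|a_{m'}|$. As $|a_m|\le l^\alpha|b_m|$, downward induction on $m$ gives $\sum_{m\le l}|a_m|\le(3l^\alpha)^lW$. Therefore $H'\le l^\alpha(3l^\alpha)^lW$. Together with (5), this yields

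$$H\le e^{C_\delta l\log(l+1)}\big(N^\alpha q+2^{-l^2/2}H\big).$$

For $l$ large, depending only on $\delta$ and $\alpha$, the coefficient of $H$ on the right is below $1/2$. Hence $H\le C_\delta N^\alpha q$.

By the Cauchy–Schwarz inequality, level $j$ contributes at most

$$B_j\Big[\Big(2\sum_{k\le2^j}(2^j/k)^{2\alpha}\Big)^{1/2}+2^{j/2}\Big]\le CR_{2^j}B_j$$

to $\|v\|_\infty$. Summing over $2^j\le N$ and using (4), we obtain $\|v\|_\infty\le C_\delta(R_Nq+H)\le C_\delta R_Nq$. ∎

**3. Integrated error and choice of the order.** The next two lemmas hold for any $N$-dimensional space $V_N$ of continuous functions on $I$.

LEMMA 3.1. *There is an absolute constant $C_0$ such that, for $n\ge C_0N$, the following holds with probability at least $1-e^{-n/32}$. For every $v\in V_N$ and every $t>0$ with $t\ge\sqrt2\|v\|_n$,*

$$\int_{\{|v|\le t\}}\varrho(x)\,dx\ge\frac14.$$

Proof. The sets $\{|v|\le t\}$ form a Vapnik–Chervonenkis class of dimension $O(N)$. The largest difference between their empirical and true probabilities thus has mean at most $C\sqrt{N/n}$ [18], which is at most $1/8$ for large $C_0$. By the bounded differences inequality, it exceeds $1/4$ with probability at most $e^{-n/32}$. Each set in the statement has empirical probability at least $1/2$. ∎

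For $f\in L^2(\varrho)$ put $p_N=\inf_{v\in V_N}\|f-v\|_\varrho^2$.

LEMMA 3.2. *Let $h>0$, and let $\mathcal A$ be the event that $\|v\|_\infty^2\le h\sum_{i\le n}v(x_i)^2$ for all $v\in V_N$. Then*

$$E(\mathbf 1_{\mathcal A}L_N)\le(1+h)^2p_N+(1+h)\sigma^2\frac Nn.\tag{6}$$

Proof. Add an independent observation $(x_{n+1},y_{n+1})$. Let $\widehat f^{(i)}$ and $\mathcal A_i$ be the estimator and the event based on all observations except the $i$th. By exchangeability,

$$E(\mathbf 1_{\mathcal A}L_N)=\frac1{n+1}\sum_{i=1}^{n+1}E\,\mathbf 1_{\mathcal A_i}\big(\widehat f^{(i)}(x_i)-f(x_i)\big)^2.$$

Let $\Pi$ be the orthogonal projector of $\mathbb R^{n+1}$ onto $\{(v(x_k))_k:v\in V_N\}$, and let $F=(f(x_k))_k$. On $\mathcal A_i$ we have

$$\Pi_{ii}=\sup_{v\ne0}\frac{v(x_i)^2}{\sum_kv(x_k)^2}\le\frac h{1+h},\qquad \widehat f^{(i)}(x_i)=\frac1{1-\Pi_{ii}}\sum_{k\ne i}\Pi_{ik}y_k .$$

Since $\sum_{k\neq i}\Pi_{ik}^2=\Pi_{ii}(1-\Pi_{ii})$, the expectation over the errors satisfies

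$$E_\eta\big(\widehat f^{(i)}(x_i)-f(x_i)\big)^2=\frac{(F-\Pi F)_i^2}{(1-\Pi_{ii})^2}+\frac{\sigma^2\Pi_{ii}}{1-\Pi_{ii}}\le(1+h)^2(F-\Pi F)_i^2+(1+h)\sigma^2\Pi_{ii}.$$

Sum over $i$, and use $\operatorname{tr}\Pi\le N$ and $E|F-\Pi F|^2\le(n+1)p_N$. ∎

THEOREM 3.1. *Use the system $\mathcal E_\alpha$, and let $\varrho$ be any density. There is a constant $\Gamma$ such that, for $n\ge C_0N$ and $f\in L^2(\varrho)$, inequality* (6) *holds with*

$$h=\Gamma R_N^2/n,\qquad P(\mathcal A)\ge1-e^{-n/32}.$$

*For $\varrho\in\mathcal D_M$, the constant $\Gamma$ depends only on $M$ and $\alpha$.*

Proof. Choose $\delta>0$ such that $\int_E\varrho\ge1/4$ implies $|E|\ge\delta$. On $\mathcal D_M$ one can take $\delta=1/(4M)$. On the event of Lemma 3.1, Theorem 2.1 gives $\|v\|_\infty^2\le2C_\delta^2R_N^2\|v\|_n^2$ for all $v\in V_N$. Apply Lemma 3.2. ∎

THEOREM 3.2. *Use the system $\mathcal E_\alpha$ with $0<\alpha<1/2$, and let $N(n)\to\infty$, $N(n)/n\to0$. Then $L_{N(n)}\to0$ in probability for every density $\varrho$ and every $f\in L^2(\varrho)$. If also $1/\varrho\in L^1(I)$, then $\widehat c_k\to\int_Ife_k$ in probability for each $k$.*

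Proof. In Theorem 3.1 we have $h=\Gamma N/n\to0$, and $p_N\to0$ by Lemma 2.1. The last assertion follows from

$$\Big|\widehat c_k-\int_I fe_k\Big|^2\le L_N\|e_k\|_\infty^2\int_I\frac{dx}{\varrho(x)}.\qquad∎$$

We turn to the Mallows–Akaike criterion [1], [10], which was proposed for this model in [16]. Let $\bar N$ be the largest $N$ with $R_N^2\le n/\log^2n$. For known $\sigma^2$ put

$$\widehat N=\arg\min_{1\le N\le\bar N}\Big(\frac1n\sum_{i=1}^n(y_i-\widehat f_N(x_i))^2+2\sigma^2\frac Nn\Big).$$

THEOREM 3.3. *Use the system $\mathcal E_\alpha$, and let the errors be Gaussian. Then $\widehat f_{\widehat N}$ attains the rate $n^{-2\beta/(2\beta+1)}$ on $W_\beta$ whenever $\max(0,\alpha-1/2)<\beta\le\alpha$.*

Proof. Let $\varrho\in\mathcal D_M$. Theorem 2.1, applied to the set $\{|v|\le\sqrt2\|v\|_\varrho\}$, shows that

$$K:=\sup_{0\ne v\in V_{\bar N}}\|v\|_\infty^2/\|v\|_\varrho^2\le Cn/\log^2n .$$

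By [5, Theorem 1], $\|v\|_\varrho^2\le2\|v\|_n^2$ for all $v\in V_{\bar N}$, except on an event of probability at most $2\bar Ne^{-cn/K}=o(1)$.

For nested models and Gaussian errors, the criterion satisfies the oracle inequality [3]

$$E_\eta\|\widehat f_{\widehat N}-f\|_n^2\le C\min_{N\le\bar N}\Big(\inf_{v\in V_N}\|f-v\|_n^2+\sigma^2\frac Nn\Big).$$

For large $n$, the order $N=\lfloor n^{1/(2\beta+1)}\rfloor$ is at most $\bar N$. Let $v\in V_N$ be the approximant from Lemma 2.1. Then $\|f-v\|_\varrho^2$, $E\|f-v\|_n^2$ and $E\|\widehat f_{\widehat N}-f\|_n^2$ are all $O(n^{-2\beta/(2\beta+1)})$. Outside the exceptional event,

$$\|\widehat f_{\widehat N}-f\|_\varrho\le\sqrt2\,\|\widehat f_{\widehat N}-v\|_n+\|v-f\|_\varrho,$$

and the assertion follows. ∎

**4. Lower bounds for arbitrary systems.** In this section the system is any admissible one, and the errors are Gaussian. We begin with two elementary bounds.

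LEMMA 4.1. *Let $\varrho\equiv1$ and $N\le n$. For some $f\in W_\beta$ we have $L_N\ge(N+1)^{-2\beta}$ surely. For $f=0$ we have $L_N\ge\sigma^2N/(4n)$ with probability at least $1/24$.*

Proof. For the first claim, take $f\in\operatorname{span}\{\psi_1,\dots,\psi_{N+1}\}$ orthogonal to $V_N$, with $\|f\|_2=(N+1)^{-\beta}$.

For the second, let $G_n$ be the empirical Gram matrix of $e_1,\dots,e_N$. Since $E\operatorname{tr}G_n=N$, we have $\operatorname{tr}G_n\le2N$ with probability at least $1/2$. On this event $E_\eta L_N=\sigma^2n^{-1}\operatorname{tr}G_n^{-1}\ge\sigma^2N/(2n)$. By the Paley–Zygmund inequality, a nonnegative Gaussian quadratic form is at least half its mean with probability at least $1/12$. ∎

If $\ell$ is a linear functional on $V_N$, then $\ell(\widehat f_N)=\sum\omega_iy_i$, where the weights satisfy $\sum\omega_iv(x_i)=\ell(v)$ for $v\in V_N$. Hence

$$\operatorname{Var}_\eta\ell(\widehat f_N)\ge\sigma^2\ell(v)^2\Big/\sum_iv(x_i)^2\qquad(0\ne v\in V_N).\tag{7}$$

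Let $Q_0=\{u\le1/2\}$ and $Q_1=\{u>1/2\}$ be the two halves of $I$. For $A\subset Q_0$ of positive measure define the density

$$\varrho_A=\Big(1-\frac1n\Big)\frac{\mathbf 1_A}{|A|}+\frac2n\mathbf 1_{Q_1}.$$

For $n\ge2$, no observation falls in $Q_1$ with probability at least $1/4$. Conditionally on this event, the points are independent and uniform on $A$. If $f$ vanishes on $Q_1$, then

$$L_N\ge\frac2n\int_{Q_1}\widehat f_N^{\,2}\,dx.\tag{8}$$

Divide $Q_0$ into $J=2^{d-1}p^d$ cubic cells of side $1/(2p)$, and let $j(x)$ be the index of the cell containing $x$. The *core* of a cell is the concentric cube with half its side. The union $S$ of the cores has measure $2^{-d-1}$.

Let $\phi_1,\dots,\phi_J$ be rescaled copies of one smooth function, with $0\le\phi_j\le1$, supported inside the cells and equal to 1 on the cores. Differentiation and interpolation between Sobolev norms give

$$|f|_\beta\le CJ^\beta\|f\|_2\qquad\text{for }f\in\operatorname{span}\{\phi_1,\dots,\phi_J\}.\tag{9}$$

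The next lemma is the main step. It shows that a design with bounded density can make least squares mistake a function constant on each core for a prescribed element of $V_N$.

LEMMA 4.2. *Fix $\delta>0$ and $0<\theta<1/2$. Let $n$ be sufficiently large, $N\le n^{1-2\theta}$ and $J\ge Nn^\theta$. Suppose that $v_0\in V_N$ satisfies $|v_0|\le1$ on a set $B\subset S$ with $|B|\ge\delta$.*

*Then there are numbers $U_1,\dots,U_J\in[-2,2]$ and a set $A\subset B$ with $|A|\ge\delta/4$ having the following property. Let the $x_i$ be independent and uniform on $A$, and let $w\in V_N$ be the least squares fit to the values $U_{j(x_i)}$. With probability at least $3/4$,*

$$|w-v_0|\le C_\delta n^{-\theta/4}\quad\text{on a subset of }A\text{ of measure at least }\delta/16.$$

Proof. Take the $U_j$ independent and uniform on $[-2,2]$, and put

$$r(x)=U_{j(x)}-v_0(x),\qquad A=\{x\in B:|r(x)|\le1\}.$$

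Each $x\in B$ belongs to $A$ with probability $1/2$. Given that it does, $r(x)$ is uniform on $[-1,1]$. The variable $|A|$ has mean $|B|/2$ and variance at most $|B|/J$. Thus the event $\mathcal G=\{|A|\ge|B|/4\}$ has probability at least $1/2$ for large $n$.

Given $U=(U_j)$ in $\mathcal G$, draw the sample uniformly from $A$. Let $\mathbf r=(r(x_i))_i$, and let $\Pi$ project $\mathbb R^n$ onto the restrictions of $V_N$ to the sample. Then $n\|w-v_0\|_n^2=|\Pi\mathbf r|^2$.

Split the sample into batches of size $m=\lceil Nn^{\theta/2}\rceil$ and a remainder of fewer than $m$ points. Fitting each batch separately enlarges the space onto which we project. With $\Pi_b$ and $\mathbf r_b$ referring to batch $b$, we therefore have

$$|\Pi\mathbf r|^2\le\sum_b|\Pi_b\mathbf r_b|^2+m.\tag{10}$$

Given $U$, all batches have the same law. One batch can be generated by drawing candidates uniformly from $B$, independently of $U$, and keeping the first $m$ that lie in $A$. On $\mathcal G$, Chebyshev's inequality shows that more than $8m$ candidates are needed with probability at most $2/m$. This case contributes at most 2 to $E\mathbf 1_{\mathcal G}|\Pi_b\mathbf r_b|^2$.

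In the other case, drop the factor $\mathbf 1_{\mathcal G}$. Condition on the positions of the first $8m$ candidates and on which of them lie in $A$. This determines the batch and $\Pi_b$. Call one of these candidates *isolated* if none of the others lies in its cell.

The values of $r$ at the isolated points of the batch are conditionally independent and uniform on $[-1,1]$. The projection of this part of $\mathbf r_b$ thus has mean square norm at most $N/3$. The other coordinates have modulus at most 1, and their expected number is at most $(8m)^2/(J\delta)\le C_\delta N$. Hence $E\mathbf 1_{\mathcal G}|\Pi_b\mathbf r_b|^2\le C_\delta N$, and (10) gives

$$E\mathbf 1_{\mathcal G}\|w-v_0\|_n^2\le C_\delta\frac Nm+\frac mn\le C_\delta n^{-\theta/2}.$$

Fix $U$ in $\mathcal G$ for which the conditional expectation is at most twice this bound. Markov's inequality and Lemma 3.1, applied to the uniform density on $A$, complete the proof. ∎

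THEOREM 4.1. *Let an admissible system have approximation order $\alpha$, let the errors be Gaussian, and fix $\beta>0$ and $0<\epsilon<1/2$. There is an $M$ such that, for all large $n$ and every $N$ with $n^\epsilon\le N\le n^{1-\epsilon}$, some $\varrho\in\mathcal D_M$ and $f\in W_\beta$ satisfy*

$$P\big(L_N\ge n^{-1-\epsilon}N^{2(\alpha-\beta)}\big)\ge1/12.$$

Proof. Put $\theta=\epsilon/(2+4\beta)$, and choose the cells so that $Nn^\theta\le J\le CNn^\theta$. Fix a smooth function $\chi$ supported inside $Q_1$ with $\|\chi\|_2=1$, and let $\ell(v)=\int\chi v$. Define

$$\Lambda(\delta)=\sup\big\{\ell(v):v\in V_N,\ |\{x\in S:|v(x)|\le1\}|\ge\delta\big\}.$$

This number is finite. Otherwise normalization and compactness would give a nonzero element of $V_N$ vanishing on a set of positive measure.

Some $v\in V_N$ satisfies $\|v-\chi\|_2\le CN^{-\alpha}$. For large $n$ it has $\ell(v)\ge1/2$, and $|v|\le CN^{-\alpha}$ on half of $S$. With $\delta_i=2^{-d-2}16^{-i}$ we obtain

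$$\Lambda(\delta_i)\ge\Lambda(\delta_0)\ge cN^\alpha.$$

Let $i_0=\lceil4/\theta\rceil$ and $M=4/\delta_{i_0}$. There are two cases.

*Case 1: $\Lambda(\delta_{i+1})\le n^{\theta/8}\Lambda(\delta_i)$ for some $i<i_0$.* Choose $v_0\in V_N$ with $\ell(v_0)\ge\Lambda(\delta_i)/2$ and $|v_0|\le1$ on a set $B\subset S$ of measure at least $\delta_i$. Take $U$ and $A$ from Lemma 4.2, and put

$$\varrho=\varrho_A,\qquad f=a\sum_jU_j\phi_j,\qquad a=cJ^{-\beta}.$$

Then $\varrho\in\mathcal D_M$, and $f\in W_\beta$ by (9) if $c$ is small.

Suppose that no point falls in $Q_1$. Then $E_\eta\widehat f_N=aw$, with $w$ as in Lemma 4.2. For large $n$, with conditional probability at least $3/4$,

$$|\ell(w-v_0)|\le Cn^{-\theta/4}\Lambda(\delta_{i+1})\le\Lambda(\delta_i)/4.$$

The errors are symmetric, so $\ell(\widehat f_N)\ge a\Lambda(\delta_i)/4$ with total probability at least $\frac14\cdot\frac34\cdot\frac12>\frac1{12}$. On this event (8) gives

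$$L_N\ge\frac2n\,\ell(\widehat f_N)^2\ge cn^{-1-2\beta\theta}N^{2(\alpha-\beta)}.$$

This suffices, because $2\beta\theta\le\epsilon/2$.

*Case 2: there is no such $i$.* Then $\Lambda(\delta_{i_0})\ge c\sqrt nN^\alpha$. Choose $v_0$ and $B$ as before, now for $\delta_{i_0}$, and take $\varrho=\varrho_B$ and $f=0$. If no point falls in $Q_1$, then (7) shows that the Gaussian variable $\ell(\widehat f_N)$ has variance at least $\sigma^2\ell(v_0)^2/n\ge cN^{2\alpha}$. By (8), $L_N\ge cN^{2\alpha}/n$ with probability at least $1/8$. ∎

We can now state the main result.

THEOREM 4.2. *Let $0<\beta\le\alpha$, and let $\gamma$ be given by* (1).

(i) *For the system $\mathcal E_\alpha$, the estimator of order $N=\lfloor n^{\gamma/(2\beta)}\rfloor$ attains the rate $n^{-\gamma}$ on $W_\beta$. Here the errors need only have finite variance.*

(ii) *Let an admissible system have approximation order $\alpha$, and let the errors be Gaussian. For each $\epsilon>0$ there is an $M$ such that, for all large $n$,*

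$$\min_{1\le N\le n}\ \sup_{\varrho\in\mathcal D_M,\ f\in W_\beta}P\big(L_N\ge n^{-\gamma-\epsilon}\big)\ge1/24.$$

Proof. (i) Since $\gamma/(2\beta)=\min\{1/(2\beta+1),1/(2\alpha)\}$, we have $R_N^2=O(n)$ and $N/n\le n^{-\gamma}$. Lemma 2.1 gives $p_N\le CMn^{-\gamma}$. Apply Theorem 3.1.

(ii) Lemma 4.1 settles the cases $N\le n^{\gamma/(2\beta)}$ and $N\ge n^{1-\gamma}$. Other orders exist only if $\gamma=\beta/\alpha<2\beta/(2\beta+1)$. For them $N\ge n^{1/(2\alpha)}$, and hence $N^{2(\alpha-\beta)}/n\ge n^{-\beta/\alpha}$. Apply Theorem 4.1, assuming as we may that $\epsilon<\min\{\gamma,1/(2\alpha),1/2\}$. ∎

COROLLARY 4.1. *Let $0<\beta<\alpha$, and let the errors be Gaussian. An admissible system whose least squares estimators, with deterministic orders chosen for each class, attain the minimax rates on both $W_\alpha$ and $W_\beta$ exists if and only if $\alpha-\beta\le1/2$.*

Proof. We have $\gamma=2\beta/(2\beta+1)$ exactly when $\alpha-\beta\le1/2$. Thus Theorem 4.2(i), applied to both classes, gives sufficiency.

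Conversely, suppose that the orders $N(n)$ give the minimax rate on $W_\alpha$, and take $\varrho\equiv1$. By Lemma 4.1, $N(n)\le Cn^{1/(2\alpha+1)}$ for large $n$. Since $L_N\ge p_N$ surely, every $f\in W_\alpha$ lies within $Cn^{-\alpha/(2\alpha+1)}$ of $V_{N(n)}$. The spaces are nested, so the system has approximation order $\alpha$. Now apply Theorem 4.2(ii). ∎

A weaker bound holds for every choice of the order, even one that uses both the data and $f$.

THEOREM 4.3. *Let $\beta>0$, let an admissible system have approximation order $\alpha>\beta+1$, and let the errors be Gaussian. For each $\epsilon>0$ and all large $n$, some $\varrho\in\mathcal D_2$ and $f\in W_\beta$ satisfy*

$$P\Big(\min_{1\le N\le n}L_N\ge n^{-2\beta/(\alpha+\beta)-\epsilon}\Big)\ge1/12.$$

Proof. Take $\varrho=\varrho_{Q_0}$ and $N_0=\lceil n^{1/(\alpha+\beta)}\rceil$, and choose the cells so that $N_0<J\le CN_0$. By (9), the span of the $\phi_j$ contains an $f\in W_\beta$ orthogonal to $V_{N_0}$ with $\|f\|_2\ge cN_0^{-\beta}$. For $N\le N_0$ we then have $L_N\ge cN_0^{-2\beta}$.

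Fix an integer $m>4/\epsilon$ and smooth orthonormal functions $\chi_1,\dots,\chi_m$ supported inside $Q_1$. Choose $v_k\in V_{N_0}$ with $\|v_k-\chi_k\|_2\le CN_0^{-\alpha}$. With probability at least $3/16$, no point falls in $Q_1$ and $\sum_{k,i}v_k(x_i)^2\le CnN_0^{-2\alpha}$.

Fix such a design and an order $N>N_0$. Applying (7) to linear combinations of the $v_k$, we see that the Gaussian vector $(\int\chi_k\widehat f_N)_{k\le m}$ has covariance at least $cN_0^{2\alpha}/n$ times the identity. Its length is therefore less than $n^{-2/m}N_0^\alpha/\sqrt n$ with probability at most $Cn^{-2}$.

Take a union bound over $N$, and use (8) and Bessel's inequality. With conditional probability $1-O(1/n)$, we get $L_N\ge n^{-2-4/m}N_0^{2\alpha}$ for all $N_0<N\le n$. ∎

In particular, for the trigonometric and Legendre systems no rule for choosing the order attains a polynomial rate on any $W_\beta$, in the uniform sense of Section 1.

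**5. Conclusions.** The densities in Section 4 depend on $n$. A single bounded density suffices, however, to show that Theorem 3.2 is false for the classical systems.

Let an admissible system have approximation order $\alpha>1$. Take Gaussian errors, $f=0$ and $N=\lfloor n^\lambda\rfloor$ with $1/\alpha<\lambda<1$. Choose disjoint open slabs $S_j\subset Q_1$ and smooth functions $\chi_j$ of unit norm supported in them. Spread mass $1/n_j$ uniformly over $S_j$ and the remaining mass uniformly over $Q_0$. If $n_j$ grows fast enough, this density is bounded by 2.

For $n=n_j$, the slab $S_j$ contains no observation with probability at least $1/4$. Apply (7) to the functional $v\mapsto\int\chi_jv$ and to an approximant of $\chi_j$, as in the last proof. This gives $L_N\ge c_jN^{2\alpha}/n^2$ with probability at least $1/16$, where $c_j>0$ does not depend on the numbers $n_i$. The bound exceeds $j$ when $n_j$ is large, so the estimator is inconsistent.

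Some limits of the results should be stated. The frequencies in (2) are very large, so the systems $\mathcal E_\alpha$ show what least squares can achieve and are not proposed for computation. The upper bounds hold in probability, or in expectation on a likely event, and we make no claim about the unrestricted mean of $L_N$. Finally, the exponent (1) is proved to be exact only for deterministic orders. For data-driven orders, Theorem 3.3 gives adaptation over a range of smoothness of length $d/2$. For a system of approximation order $\alpha$, Theorem 4.3 excludes the minimax rate more than $d$ derivatives below $\alpha d$. The range between these two statements remains open.
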